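\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Regret Bound for Linear Thompson Sampling with Approximate Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling is often run with an approximate posterior. Huang, Lam and Zhang showed that Linear Thompson Sampling (LinTS) keeps its $\tilde O(d^{3/2}\sqrt T)$ frequentist regret when two $\alpha$-divergences between the exact and approximate posteriors are bounded. Their proof reduces the problem to an existing regret theorem. We give a direct proof of about one page, which cites only two standard facts about least squares. It consists of H\"older's inequality, two deterministic inequalities per round, and one exponential moment. The resulting bound is also sharper: it scales with the inverse square root of the anti-concentration probability instead of its inverse. Two constants in the original statement contain algebraic errors, and we show by example that the statement can fail as printed. We recover it exactly as printed when the negative divergence parameter is at most $-1$, and with corrected constants for all parameters.
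\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} draws a parameter from a posterior distribution and plays the best arm for that draw. In stochastic linear bandits, it has frequentist regret $\tilde O(d^{3/2}\sqrt T)$ \cite{agrawal,abeille}. In applications, the draw often comes from an approximation of the posterior. Phan et al.\ \cite{phan} show that a bound on one $\alpha$-divergence between the two distributions does not rule out linear regret. Huang et al.\ \cite{huang23} show that bounds on two divergences suffice for a quantile-based algorithm in multi-armed bandits. Huang, Lam and Zhang \cite{source} extend this to linear bandits. Their main theorem \cite[Theorem 3.3]{source} states that Linear Thompson Sampling (LinTS) keeps its regret rate under two bounded divergences.

Their proof has two layers. The first transfers concentration and anti-concentration to the approximate posterior, using an invariance theorem, a data-processing inequality, and the quantile-shift theorem of \cite{huang23}. The second invokes the regret theorem of Abeille \& Lazaric \cite{abeille}, whose proof uses the convex geometry of support functions. Other routes to the second layer include the saturated-arm argument of Agrawal \& Goyal \cite{agrawal} and the master theorem of Janz et al.\ \cite{janz}. The most concise high-probability proof we know is that of Lee \& Oh \cite{lee}, who remove the convex analysis and exploit optimism through a conditional Markov inequality.

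These proofs share a plan. They lower bound the conditional probability that the sample is \emph{both} optimistic and concentrated, on histories where the confidence set is valid. They then bound the regret by the conditional expectation of the confidence width of the played arm. Finally, a martingale inequality converts expected widths back into realized ones. The high-probability events must therefore be carried through the conditional expectations.

In this paper, we avoid that plan. We compare a number $\Delta_t$, fixed before the draw, with the \emph{realized} width of the played arm. The comparison is deterministic, and it holds whenever the draw lands in one half-space. The remaining probabilistic step concerns only the indicators of these half-spaces, and no high-probability event enters it. We never condition on optimism, intersect it with concentration, or take the expectation of a regret or a width. Our contributions are the following.\\
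1) We prove a regret bound for LinTS with approximate inference without citing any regret theorem or any result on divergences (Theorem \ref{thm:ts}). Its dependence on the anti-concentration probability $\kappa_2$ is $\kappa_2^{-1/2}$, compared with $\kappa_2^{-1}$ in \cite{source}.\\
2) We deduce the inequality of \cite{source} for every regularization parameter (Corollary \ref{cor:source}). Two of its constants need correction, and we show that the uncorrected statement is false in general (Theorem \ref{thm:neg}).\\
3) We obtain the companion bounds for Linear Bayesian Upper Confidence Bound (LinBUCB) from the same application of H\"older's inequality (Theorem \ref{thm:ucb}).

Several ingredients come from earlier work. The H\"older step is the probability-preservation property of R\'enyi divergences; see Mironov \cite{mironov}. Using anti-concentration only along the optimal arm follows \cite{agrawal,lee}. The number $\Delta_t$ is a variant of the gap to the baseline of Hamidi \& Bayati \cite{hamidi}, and plays the role of the least uncertain unsaturated arm of \cite{agrawal}. Comparing squares to gain a square root is done for expected regret in \cite{hamidi}. Perneczky et al.\ \cite{perneczky} obtain the same gain with high probability for Gaussian perturbations, using the Poincar\'e inequality. Our exponential moment is the usual multiplicative Chernoff argument. What we add is the pathwise arrangement that makes the other steps unnecessary.

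\section{Methodology}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $[T]=\{1,\dots,T\}$. The $\gamma$-quantile of a random variable $Y$ is $\mathcal Q(\gamma,Y)=\inf\{y:\mathbb P(Y\le y)\ge\gamma\}$.

We use the setting of \cite{source}. In round $t\in[T]$, the learner sees an arm set $\mathcal X_t\subset\mathbb R^d$, chooses $x_t\in\mathcal X_t$, and receives $r_{t+1}=x_t^\top\theta^*+\xi_{t+1}$. Let $x_t^*$ maximize $x^\top\theta^*$ over $\mathcal X_t$. All maximizers are chosen measurably. The gap of an arm and the cumulative regret are
\[
g_t(x)=(x_t^*-x)^\top\theta^*,\qquad R(T)=\sum_{t=1}^Tg_t(x_t).
\]

\begin{assumption}\label{as:model}
Each $\mathcal X_t$ is a nonempty compact subset of the unit ball, and $\|\theta^*\|\le S$ for a known $S>0$. There is $\nu\ge0$ such that $\mathbb E[e^{s\xi_{t+1}}\mid\mathcal F_t^x]\le e^{s^2\nu^2/2}$ for all $s\in\mathbb R$ and all $t$, where $\mathcal F_t^x$ is the history up to and including $x_t$.
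\end{assumption}

In particular, $0\le g_t\le2S$ on $\mathcal X_t$. For a regularization parameter $\lambda>0$ and $\zeta\in(0,1)$, define
\[
V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\quad
\hat\theta_t=V_t^{-1}\sum_{s<t}x_sr_{s+1},\quad
\beta_t(\zeta)=\nu\sqrt{2\log\frac{(1+t/\lambda)^{d/2}}{\zeta}}+\sqrt\lambda S.
\]
The next proposition is the only result we cite in our proofs. It holds for every rule of choosing arms, and it is also the starting point of \cite{abeille,source,janz,lee}.

\begin{proposition}[{\cite[Theorem 2 and Lemma 11]{abbasi}}]\label{prop:ls}
Suppose Assumption \ref{as:model} holds.

1) With probability at least $1-\zeta$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t(\zeta)$ for all $t$.

2) For every $\lambda>0$ and all $x_1,\dots,x_T$ in the unit ball,
\[
\sum_{t=1}^T\min\{1,\|x_t\|_{V_t^{-1}}^2\}\le2d\log\Big(1+\frac T{d\lambda}\Big).
\]
\end{proposition}

\subsection{LinTS with Approximate Inference}

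The exact posterior is a shifted and rescaled copy of a fixed distribution $\mathcal D$.

\begin{assumption}[\cite{abeille,source}]\label{as:D}
$\mathcal D$ has a density on $\mathbb R^d$. There are $\kappa_1,c_1,c_1'>0$ such that $\eta\sim\mathcal D$ satisfies:\\
1. (Anti-concentration) $\mathbb P(u^\top\eta\ge1)\ge\kappa_1$ for every unit vector $u$.\\
2. (Concentration Type-I) $\mathbb P\big(\|\eta\|\le\sqrt{c_1d\log(c_1'd/\zeta)}\big)\ge1-\zeta$ for every $\zeta\in(0,1)$.
\end{assumption}

Applying the first condition to $\pm u$ gives $\kappa_1\le1/2$. The second requires $c_1'd\ge1$, so that the square root is defined.

Fix $\delta\in(0,1)$, and put $\delta'=\delta/(4T)$ and $b_t=\beta_t(\delta')$. The exact posterior $\Pi_t$ is the law of $\hat\theta_t+b_tV_t^{-1/2}\eta$ with $\eta\sim\mathcal D$. LinTS with approximate inference draws $\tilde\theta_t$ from an approximation $Q_t$ of $\Pi_t$, and plays an arm $x_t$ that maximizes $x^\top\tilde\theta_t$ over $\mathcal X_t$. Let $\mathcal F_t$ contain everything determined before this draw, including $\mathcal X_t$, $Q_t$ and the earlier draws. Thus $\tilde\theta_t$ has law $Q_t$ given $\mathcal F_t$.

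\subsection{LinBUCB with Approximate Inference}

LinBUCB defines $\Pi_t$ in the same way, but with $b_t=\beta_t(\delta)$. For a fixed level $\gamma$, it plays an arm that maximizes $\mathcal Q(\gamma,x^\top\tilde\theta_t)$, where the quantile is computed under $Q_t$. For this algorithm, \cite{source} also considers a directional form of concentration.

\begin{assumption}[\cite{source}]\label{as:D2}
Assumption \ref{as:D} holds with its second condition replaced by:\\
(Concentration Type-II) For each $\zeta\in(0,1)$ there is $\hat c_1(\zeta)>0$, independent of $d$, such that $\mathbb P(u^\top\eta\le\hat c_1(\zeta))\ge1-\zeta$ for every unit vector $u$.
\end{assumption}

\section{Regret Analysis}

Section \ref{sec:alpha} states the assumption on the inference error. Sections \ref{sec:ts} and \ref{sec:ucb} give the regret bounds, and Section \ref{sec:neg} explains why two constants must be changed. All proofs are in Appendix \ref{sec:proof}.

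\subsection{The Alpha Divergence}\label{sec:alpha}

\begin{definition}
For $\alpha\notin[0,1]$ and distributions $P_1,P_2$ with densities $p_1,p_2$, let
\[
D_\alpha(P_1,P_2)=\frac1{\alpha(\alpha-1)}\Big(\int p_1^\alpha p_2^{1-\alpha}-1\Big).
\]
The integrand is $0$ where both densities vanish, and $+\infty$ where only the one with the negative exponent vanishes.
\end{definition}

\begin{assumption}[\cite{source}]\label{as:div}
Each $Q_t$ has a density and the same support as $\Pi_t$. There are $\epsilon>0$, $\alpha_1>1$ and $\alpha_2<0$ such that $D_{\alpha_i}(\Pi_t,Q_t)\le\epsilon$ for $i=1,2$ and all $t\in[T]$.
\end{assumption}

The divergence bounds say that the two integrals are at most $M_i=1+\epsilon\alpha_i(\alpha_i-1)$. We set
\[
\kappa_2=M_1^{\frac1{1-\alpha_1}}\kappa_1^{\frac{\alpha_1}{\alpha_1-1}},\qquad
q=\frac{\alpha_2-1}{\alpha_2},\qquad
\tau(\zeta)=\zeta^qM_2^{1/\alpha_2},\qquad
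\rho(\zeta)=\sqrt{c_1d\log\frac{c_1'd}{\tau(\zeta)}}.
\]
Since $M_i>1$ and $q>1$, we have $\kappa_2<\kappa_1\le1/2$ and $0<\tau(\zeta)<\zeta$. The constant $\kappa_2$ is the same as in \cite{source}.

\subsection{Finite-Time Regret Bound of LinTS}\label{sec:ts}

\begin{theorem}[Regret of LinTS]\label{thm:ts}
Suppose Assumptions \ref{as:model}, \ref{as:D} and \ref{as:div} hold. Let
\[
G=\big(1+\rho(\delta')\big)\beta_T(\delta'),\qquad W=\sum_{t=1}^T\min\{4S^2,\,G^2\|x_t\|_{V_t^{-1}}^2\}.
\]
With probability at least $1-\delta$, LinTS with approximate inference satisfies
\begin{equation}\label{eq:main}
R(T)\le\Big(1+\sqrt{\frac8{\kappa_2}}\Big)\sqrt{TW}+S\sqrt{\frac{8T}{\kappa_2}\log\frac2\delta}.
\end{equation}
Moreover, $W\le2G^2d\log(1+\frac T{d\lambda})$ whenever $\lambda\ge1$ or $G\ge2S$.
\end{theorem}

Since $G=\tilde O(d)$, the rate is $\tilde O(d^{3/2}\sqrt T)$. To compare constants, put $\hat\gamma=\beta_T(\delta')\sqrt{c_2d\log(c_2'd/\delta')}$. The inequality stated in \cite[Theorem 3.3]{source} is
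\begin{equation}\label{eq:source}
R(T)\le\Big(\beta_T(\delta')+\hat\gamma\Big(1+\frac4{\kappa_2}\Big)\Big)\sqrt{2Td\log\Big(1+\frac T\lambda\Big)}+\frac{4\hat\gamma}{\kappa_2}\sqrt{\frac{8T}\lambda\log\frac4\delta},
\end{equation}
with the printed constants
\begin{equation}\label{eq:printed}
c_2=c_1+q,\qquad c_2'=c_1'M_2^{-\alpha_2}.
\end{equation}

\begin{corollary}\label{cor:source}
Under the assumptions of Theorem \ref{thm:ts}, for every $\lambda>0$, inequality \eqref{eq:source} holds with probability at least $1-\delta$ in each of the following cases.

1) $\alpha_2<0$ is arbitrary, $c_2=\max\{1,qc_1\}$ and $c_2'=c_1'M_2^{-1/\alpha_2}$.

2) $\alpha_2\le-1$, and $c_2,c_2'$ are the printed constants \eqref{eq:printed}.
\end{corollary}

The corollary needs no further probability: in both cases the right side of \eqref{eq:main} is at most that of \eqref{eq:source}. The values $qc_1$ and $c_1'M_2^{-1/\alpha_2}$ are what the argument of \cite{source} gives once its algebra is corrected (Section \ref{sec:neg}). Taking the maximum with $1$ loses nothing against the printed $c_2$, which always exceeds $1$.

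\subsection{Finite-Time Regret Bound of LinBUCB}\label{sec:ucb}

\begin{theorem}[Regret of LinBUCB]\label{thm:ucb}
Suppose Assumptions \ref{as:model} and \ref{as:div} hold, $\lambda\ge1$, and $1-\kappa_2\le\gamma<1$. Let $z=\rho(1-\gamma)$ under Assumption \ref{as:D}, or $z=\hat c_1(\tau(1-\gamma))$ under Assumption \ref{as:D2}. With probability at least $1-\delta$, LinBUCB with approximate inference satisfies
\[
R(T)\le\beta_T(\delta)(z+1)\sqrt{2Td\log\Big(1+\frac T{d\lambda}\Big)}.
\]
\end{theorem}

This gives \cite[Theorem 3.5]{source} with the same corrections to the constants. The two rates are $\tilde O(d^{3/2}\sqrt T)$ and $\tilde O(d\sqrt T)$. The condition $\lambda\ge1$ is implicit in \cite{source}, which uses Proposition \ref{prop:ls} Part 2) without the minimum.

\textbf{Outline of Proof Techniques.} Let $w_t(x)$ be the confidence width of arm $x$, and let $\Delta_t=\min_x\{g_t(x)+w_t(x)\}$. The played arm beats the minimizer under the sampled parameter, so its gap is at most $\Delta_t+w_t(x_t)$. If the sample overestimates the optimal arm, the played arm has gap at most $w_t(x_t)$, and hence $\Delta_t\le2w_t(x_t)$. Because $\Delta_t$ is fixed before the draw, such rounds carry at least about a $\kappa_2/2$ fraction of $\sum_t\Delta_t^2$. This bounds $\sum_t\Delta_t^2$ by the sum of squared realized widths, which Proposition \ref{prop:ls} controls. The inference error enters only through the probabilities of one half-space and one ellipsoid per round.

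\subsection{Negative Results}\label{sec:neg}

The constants \eqref{eq:printed} come from two slips in the proof of \cite[Theorem A.3, Part 2)]{source}. First, solving $\zeta=M_2^{1/(1-\alpha_2)}\tau^{1/q}$ for $\tau$ gives the factor $M_2^{1/\alpha_2}$, whereas $M_2^{\alpha_2}$ is used there. Second, expanding $c_1d\log(c_1'd/\tau)$ gives the term $qc_1d\log(1/\zeta)$, so $c_1$ and $q$ should be multiplied rather than added. Neither slip affects the rate for fixed $\epsilon,\alpha_1,\alpha_2$. However, no proof can establish the printed constants for all parameters.

\begin{theorem}\label{thm:neg}
Let $\delta=1/4$ and $T=n^2$, where $n$ is a sufficiently large integer. There is an instance satisfying Assumptions \ref{as:model}, \ref{as:D} and \ref{as:div}, with $d=\lambda=1$ and $\alpha_2=-1/n$, such that 1) LinTS with approximate inference has $R(T)\ge T$ with probability at least $1/2$, and 2) the right side of \eqref{eq:source} with the constants \eqref{eq:printed} is $O(T^{3/4}\log T)$, with an absolute implied constant.
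\end{theorem}

\section{Conclusions}

The regret bound for LinTS with approximate inference follows from a pathwise comparison and one exponential moment. The argument uses only two properties of the sampling distribution: it gives enough mass to one half-space, and little mass to the outside of one ellipsoid. It therefore also gives a short proof for exact LinTS, and applies to any measure of inference error that controls these two probabilities.

\appendix

\section{Proof}\label{sec:proof}

\subsection{Proofs of Results in Section \ref{sec:ts}}

We first transfer probabilities from $\Pi_t$ to $Q_t$, and then prove Theorem \ref{thm:ts}.

\begin{lemma}\label{lem:holder}
Suppose Assumption \ref{as:div} holds. For every Borel set $A$ and every $\zeta\in(0,1)$,
\[
\Pi_t(A)\ge\kappa_1\ \Longrightarrow\ Q_t(A)\ge\kappa_2,\qquad\qquad
\Pi_t(A)\le\tau(\zeta)\ \Longrightarrow\ Q_t(A)\le\zeta.
\]
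\end{lemma}

\begin{proof}
Let $\alpha>1$ and $D_\alpha(P_1,P_2)<\infty$. H\"older's inequality applied to $P_1(A)=\int_A(p_1/p_2)\,dP_2$ gives
\begin{equation}\label{eq:holder}
P_1(A)^\alpha\le P_2(A)^{\alpha-1}\int_Ap_1^\alpha p_2^{1-\alpha}.
\end{equation}
Taking $(P_1,P_2,\alpha)=(\Pi_t,Q_t,\alpha_1)$ gives $\Pi_t(A)^{\alpha_1}\le M_1Q_t(A)^{\alpha_1-1}$, which proves the first claim. Taking $(Q_t,\Pi_t,1-\alpha_2)$ gives $Q_t(A)^{1-\alpha_2}\le M_2\Pi_t(A)^{-\alpha_2}$. This proves the second, since $M_2\tau(\zeta)^{-\alpha_2}=\zeta^{1-\alpha_2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ts}]
Define
\[
w_t(x)=\min\{2S,\,G\|x\|_{V_t^{-1}}\},\qquad
\Delta_t=\min_{x\in\mathcal X_t}\{g_t(x)+w_t(x)\}.
\]
Then $W=\sum_tw_t(x_t)^2$. The number $\Delta_t$ is $\mathcal F_t$-measurable, and $0\le\Delta_t\le w_t(x_t^*)\le2S$.

\medskip\noindent
\emph{Step 1: A half-space and an ellipsoid.} Let $I_t$ be the indicator of
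\[
(x_t^*)^\top(\tilde\theta_t-\hat\theta_t)\ge b_t\|x_t^*\|_{V_t^{-1}}.
\]
If $x_t^*=0$, this always holds. Otherwise, under $\Pi_t$ it reads $u^\top\eta\ge1$, where $u$ is the unit vector along $V_t^{-1/2}x_t^*$. Also, the event $\|\tilde\theta_t-\hat\theta_t\|_{V_t}>b_t\rho(\delta')$ has probability at most $\tau(\delta')$ under $\Pi_t$. Lemma \ref{lem:holder} therefore gives, on every history,
\[
\mathbb P(I_t=1\mid\mathcal F_t)\ge\kappa_2,\qquad
\mathbb P\big(\|\tilde\theta_t-\hat\theta_t\|_{V_t}>b_t\rho(\delta')\mid\mathcal F_t\big)\le\delta'.
\]
Let $E$ be the event that $\|\hat\theta_t-\theta^*\|_{V_t}\le b_t$ and $\|\tilde\theta_t-\hat\theta_t\|_{V_t}\le b_t\rho(\delta')$ for all $t\in[T]$. Proposition \ref{prop:ls} Part 1) and a union bound give $\mathbb P(E^c)\le(T+1)\delta'\le\delta/2$. On $E$, we have $\|\tilde\theta_t-\theta^*\|_{V_t}\le G$.

\medskip\noindent
\emph{Step 2: Two deterministic inequalities.} We show that, on $E$,
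\begin{equation}\label{eq:path}
g_t(x_t)\le\Delta_t+w_t(x_t)\qquad\text{and}\qquad I_t\Delta_t\le2w_t(x_t).
\end{equation}
For any $x\in\mathcal X_t$, we have $(x_t-x)^\top\tilde\theta_t\ge0$, so
\[
g_t(x_t)-g_t(x)\le(x_t-x)^\top(\tilde\theta_t-\theta^*)\le G\|x\|_{V_t^{-1}}+G\|x_t\|_{V_t^{-1}}.
\]
The left side is at most $2S$, so each term on the right may be capped at $2S$. Thus $g_t(x_t)\le g_t(x)+w_t(x)+w_t(x_t)$, and minimizing over $x$ gives the first inequality. If $I_t=1$, then
\[
x_t^\top\tilde\theta_t\ge(x_t^*)^\top\tilde\theta_t\ge(x_t^*)^\top\hat\theta_t+b_t\|x_t^*\|_{V_t^{-1}}\ge(x_t^*)^\top\theta^*.
\]
Hence $g_t(x_t)\le x_t^\top(\tilde\theta_t-\theta^*)\le G\|x_t\|_{V_t^{-1}}$, and so $g_t(x_t)\le w_t(x_t)$. Taking $x=x_t$ in the definition of $\Delta_t$ gives the second inequality.

\medskip\noindent
\emph{Step 3: One exponential moment.} Put $y_t=\Delta_t^2/(4S^2)\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
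\[
\mathbb E[e^{-I_ty_t}\mid\mathcal F_t]\le1-\kappa_2y_t/2\le e^{-\kappa_2y_t/2}.
\]
By the tower property, $\mathbb E\exp\big(\sum_t(\kappa_2/2-I_t)y_t\big)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:thin}
\frac{\kappa_2}2\sum_t\Delta_t^2\le\sum_tI_t\Delta_t^2+4S^2\log\frac2\delta.
\end{equation}

With probability at least $1-\delta$, both $E$ and \eqref{eq:thin} hold. Then \eqref{eq:path} gives $\sum_tI_t\Delta_t^2\le4W$, and by the Cauchy--Schwarz inequality,
\[
R(T)\le\sum_tw_t(x_t)+\sum_t\Delta_t\le\sqrt{TW}+\sqrt{\frac{8T}{\kappa_2}\Big(W+S^2\log\frac2\delta\Big)}.
\]
This implies \eqref{eq:main}. Finally, if $\lambda\ge1$ or $G\ge2S$, then $w_t(x_t)^2\le G^2\min\{1,\|x_t\|_{V_t^{-1}}^2\}$, and Proposition \ref{prop:ls} Part 2) bounds $W$.
\end{proof}

The regret analysis is now complete. The next proof only compares the two bounds.

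\begin{proof}[Proof of Corollary \ref{cor:source}]
Write $\beta=\beta_T(\delta')$, $\rho=\rho(\delta')$, $\ell=d\log(c_2'd/\delta')$ and $\hat\rho=\sqrt{c_2\ell}$, so that $\hat\gamma=\beta\hat\rho$. In both cases, $c_2\ge1$ and $c_2'd\ge c_1'dM_2^{-1/\alpha_2}\ge1$. Hence
\[
\hat\rho^2\ge\ell\ge d\log(4T)\ge1,\qquad\rho^2\le qc_1\ell.
\]
Let $K=1+\sqrt{8/\kappa_2}$. Since $\kappa_2\le1/2$, we have $K\le1+2/\kappa_2\le5/(2\kappa_2)$. We claim that
\begin{equation}\label{eq:compare}
1+\rho\le2\hat\rho,\qquad(1+\rho)K\le1+\hat\rho\,(1+4/\kappa_2).
\end{equation}
In case 1), this follows from $\max\{1,\rho\}\le\hat\rho$ and $K\le1+2/\kappa_2$. In case 2), we have $1<q\le2$, and the Cauchy--Schwarz inequality gives
\[
(1+\rho)^2\le(1+\sqrt{qc_1})^2\ell\le(q^{-1}+q)(q+c_1)\ell\le\tfrac52\hat\rho^2.
\]
Then \eqref{eq:compare} follows from $K\le5/(2\kappa_2)$ and $(5/2)^{3/2}<4$.

Write the second term of \eqref{eq:source} as $4H$. Since $S\le\beta/\sqrt\lambda\le\hat\gamma/\sqrt\lambda$, the second term of \eqref{eq:main} is at most $\sqrt{\kappa_2}\,H<0.8H$. If $\lambda\ge1$ or $G\ge2S$, then the bound on $W$ and \eqref{eq:compare} show that the first term of \eqref{eq:main} is at most the first term of \eqref{eq:source}, and we are done.

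Otherwise, $G<2S\le2\beta/\sqrt\lambda$, so $\mu=4/(1+\rho)^2$ exceeds $\lambda$. The matrix $U_t=V_t+(\mu-\lambda)I$ satisfies $U_t\preceq(\mu/\lambda)V_t$, and $G^2\mu=4\beta^2$. Proposition \ref{prop:ls} Part 2), with $\mu$ in place of $\lambda$, gives
\[
W\le\frac{4\beta^2}\lambda\sum_t\min\{1,\|x_t\|_{U_t^{-1}}^2\}
\le\frac{8\beta^2d}\lambda\log\Big(1+\frac T{d\mu}\Big)
\le\frac{8\beta^2}\lambda\Big(d\log T+\frac1\mu\Big)\le\frac{16\hat\gamma^2}\lambda.
\]
The last step uses $d\log T\le\hat\rho^2$ and $1/\mu\le\hat\rho^2$. Therefore $K\sqrt{TW}\le10H/\sqrt{8\log4}<3.1H$, and the right side of \eqref{eq:main} is less than $4H$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:ucb}}

\begin{proof}[Proof of Theorem \ref{thm:ucb}]
Fix $x\ne0$, and put $s=b_t\|x\|_{V_t^{-1}}$ and $Y(\theta)=x^\top(\theta-\hat\theta_t)$. Under either assumption on $\mathcal D$, we have $\Pi_t(Y\ge s)\ge\kappa_1$ and $\Pi_t(Y>zs)\le\tau(1-\gamma)$. Lemma \ref{lem:holder} gives
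\[
Q_t(Y\ge s)>\kappa_2\ge1-\gamma,\qquad Q_t(Y>zs)\le1-\gamma.
\]
The first inequality is strict because $\Pi_t(Y<s)\ge\kappa_1>0$, so the integral over $A=\{Y\ge s\}$ in \eqref{eq:holder} is strictly less than $M_1$. It follows that
\[
x^\top\hat\theta_t+b_t\|x\|_{V_t^{-1}}\le\mathcal Q(\gamma,x^\top\tilde\theta_t)\le x^\top\hat\theta_t+zb_t\|x\|_{V_t^{-1}},
\]
which also holds for $x=0$. On the event of Proposition \ref{prop:ls} Part 1) with $\zeta=\delta$,
\[
(x_t^*)^\top\theta^*\le\mathcal Q(\gamma,(x_t^*)^\top\tilde\theta_t)\le\mathcal Q(\gamma,x_t^\top\tilde\theta_t)\le x_t^\top\theta^*+(z+1)b_t\|x_t\|_{V_t^{-1}}.
\]
Since $\lambda\ge1$, we have $\|x_t\|_{V_t^{-1}}\le1$. Summing over $t$ and applying the Cauchy--Schwarz inequality and Proposition \ref{prop:ls} Part 2) completes the proof.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:neg}}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
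Take $\mathcal X_t=\{-1,1\}$, $\theta^*=S=\lambda=1$, and no noise, so $\nu=0$. Then $b_t=1$, $V_t=t$ and $\hat\theta_t=1-1/t$. Let $\mathcal D=\mathcal N(0,1)$, which satisfies Assumption \ref{as:D} with $\kappa_1=\mathcal D([1,\infty))$ and $c_1=c_1'=2$. Put $A=(-\infty,-n]$. For large $n$, we have $\mathcal D(A)\ge(2\pi)^{-1/2}e^{-(n+1)^2/2}\ge e^{-n^2}$. Let $Q_t$ be the law of $\hat\theta_t+\eta_t/\sqrt t$, where the $\eta_t$ are independent with law
\[
\tfrac12\mathcal D+\tfrac12\mathcal D(\,\cdot\mid A).
\]
Set $\alpha_1=n+1$, $\alpha_2=-1/n$ and $\epsilon=ne^n$. Then $M_1=1+n^2(n+1)e^n$ and $M_2=1+(1+1/n)e^n$.

\medskip\noindent
\emph{Step 1: Assumption \ref{as:div} holds.} The density ratio $h=dQ_t/d\Pi_t$ lies in $[1/2,e^{n^2}]$. The integrals defining the two divergences are
\[
\mathbb E_{\Pi_t}[h^{-n}]\le2^n\le M_1,\qquad\mathbb E_{Q_t}[h^{1/n}]\le e^n\le M_2.
\]

\noindent
\emph{Step 2: The regret is large.} If $\eta_t\in A$ and $t\le n^2$, then $\tilde\theta_t\le1-1/t-n/\sqrt t<0$. The learner then plays $-1$ and incurs regret $2$. The number of draws from the second mixture component is binomial with parameters $T$ and $1/2$. Hence $R(T)\ge T$ with probability at least $1/2$.

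\medskip\noindent
\emph{Step 3: The printed bound is small.} As $n\to\infty$, we have $\kappa_2=M_1^{-1/n}\kappa_1^{1+1/n}\to\kappa_1/e$. The constants \eqref{eq:printed} are $c_2=n+3$ and $c_2'=2M_2^{1/n}\to2e$. Thus $\hat\gamma=O(\sqrt{n\log n})$, and the right side of \eqref{eq:source} is $O(n^{3/2}\log n)=O(T^{3/4}\log T)$.
\end{proof}

\end{document}
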